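# Minimax estimates for coefficient-based regression: eigenvalues and covering numbers both matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least square regression with a continuous kernel that need not be positive semi-definite. Error bounds in this setting measure capacity either by the empirical covering numbers of a coefficient ball (exponent $p$) or by the eigenvalues of an integral operator (exponent $\gamma$). We ask whether the covering numbers still matter once the eigenvalue decay is known, and show that they do. For a regression function of regularity $r\le 1/2$ and an unknown marginal distribution, the worst-case minimax exponent is
$$\min\Big\{\frac{2r}{2r+\gamma},\ \frac{2r(2+p)}{4r+p+p\gamma}\Big\}.$$
The classical rate is therefore unattainable exactly when $2r+2\gamma/p<1$. For Hölder kernels on a cube the threshold is the same and the loss is exactly logarithmic. We also determine how many unlabeled points remove the loss. All these rates are attained by coefficient-based regularization with a few movable centers.

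## 1. Introduction

This paper concerns the best learning rate that any algorithm can achieve under the assumptions used for coefficient-based regularization.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. From an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ we wish to estimate $f_\rho$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. The empirical error is $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$.

By a *kernel* we mean a continuous function $K:X\times X\to[-1,1]$, and we write $K_t=K(\cdot,t)$. The coefficient-based algorithm of [15,12] minimizes
$$\mathcal E_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iK_{x_i}\Big)+\lambda m\sum_{i=1}^m\alpha_i^2 .\tag{1.1}$$
Its analysis involves the operators
$$L_Kg=\int_X g(t)K_t\,d\rho_X(t),\qquad T=L_KL_K^*=\int_XK_t\otimes K_t\,d\rho_X(t)$$
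on $L^2_{\rho_X}$. The operator $T$ is denoted by $L_{\widetilde K}$ in [12]. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. We write $\mathcal P_K(r,\gamma)$ for the set of all $\rho$ such that
$$f_\rho=T^rg\quad\text{for some } g \text{ with }\|g\|_\rho\le1,\tag{1.2}$$
$$\mu_j\le j^{-1/\gamma},\qquad j\ge1.\tag{1.3}$$

Shi [12] measured capacity in a different way, through the sets
$$B_R=\Big\{\sum_{i=1}^d\alpha_iK_{t_i}:\ d\in\mathbb N,\ t_i\in X,\ d\sum_{i=1}^d\alpha_i^2\le R^2\Big\}$$
and the following condition on their $\ell^2$-empirical covering numbers (see Section 2.2):
$$\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}\quad\text{for all }\epsilon>0,\qquad 0<p<2.\tag{1.4}$$
Since $L_K$ maps the unit ball into the closure of $B_1$, condition (1.4) forces $\mu_j=O(j^{-2/p})$. The relevant range in (1.3) is thus $\gamma\le p/2$.

Under (1.2) with $r\le1/2$ and (1.4), Shi obtained the rate $m^{-4r/(2+p)+\epsilon}$ for (1.1), improving on Sun and Wu [15]. Later work replaced covering numbers by eigenvalues and aimed at the rate
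$$m^{-2r/(2r+\gamma)},\tag{1.5}$$
which is optimal for Mercer kernels [3].

- Guo and Shi [7] (see also [10]) obtained (1.5) for $r\ge1/4$ in our notation. They assume in addition that $\sum_j\sqrt{\mu_j}(\phi_j^2+\psi_j^2)$ is uniformly bounded, where $\phi_j,\psi_j$ are the singular functions of $L_K$.
- If the centers are drawn independently of $\mathbf z$, (1.1) becomes a random feature method. Rudi and Rosasco [11] obtained (1.5) for $1/2\le r\le1$.
- Wang [17] reached $r<1/2$ under an embedding condition, using about $m^{1/(2r+\gamma)}\log m$ features. When $2r+\gamma<1$, this is far more centers than our sample contains.

These results suggest that $B_1$ is only a device of proof, and that the eigenvalues are the true measure of capacity. We ask whether this is so. *Once the eigenvalue decay is given, does the covering number of $B_1$ still affect the best possible rate?*

Define
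$$\mathcal R_K(m)=\inf_{\hat f}\ \sup_{\rho\in\mathcal P_K(r,\gamma)}\mathbb E\|\hat f-f_\rho\|_\rho^2 .$$
The infimum runs over all estimators based on $\mathbf z$, and these may use $K$, $r$ and $\gamma$. Throughout, $c$ and $C$ are positive constants independent of $\rho$, of $\lambda$ and of the sample sizes. Two special cases of our general analysis answer the question.

**Theorem 1.** *Let $0<p<2$, $0<\gamma\le p/2$, $0<r\le1/2$, and*
$$\Theta=\begin{cases}\dfrac{2r}{2r+\gamma},&2r+2\gamma/p\ge1,\\[3mm]\dfrac{2r(2+p)}{4r+p+p\gamma},&2r+2\gamma/p<1.\end{cases}$$
*Every kernel satisfying (1.4) has $\mathcal R_K(m)\le Cm^{-\Theta}$. There is a symmetric kernel on $[0,1]$, depending only on $p$ and satisfying (1.4), for which $\mathcal R_K(m)\ge cm^{-\Theta}$ for all large $m$.*

In the second case $\Theta$ is strictly smaller than the exponent in (1.5). For example, take $p=1$ and $r=\gamma=1/8$. The exponent in [12] is $1/6$, the one in (1.5) is $2/3$, and the correct one is $6/13$. The second case also includes values $r\ge1/4$, so uniform bounds like those of [7] do require an extra assumption.

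The main examples in [12] are Hölder kernels. If $X=[0,1]^n$, $0<s\le 1$ and
$$|K(x,t)-K(x',t')|\le|(x,t)-(x',t')|^s,\tag{1.6}$$
then (1.4) holds with $p=2n/(n+2s)$; see [13] and [12, Lemma 2].

**Theorem 2.** *Let $p=2n/(n+2s)$, $0<\gamma<p/2$ and $0<r\le1/2$. For every kernel satisfying (1.6) and all $m\ge2$,*
$$\mathcal R_K(m)\le C\begin{cases}m^{-2r/(2r+\gamma)},&2r+2\gamma/p\ge1,\\ (m/\log m)^{-2r/(2r+\gamma)},&2r+2\gamma/p<1.\end{cases}$$
*For one symmetric kernel satisfying (1.6), the reverse inequality holds for all large $m$, with $c$ in place of $C$.*

The loss has a simple source. When $K$ is indefinite, a point $t$ too rare to appear in the sample can determine an eigenfunction of $T$ that lives on the bulk of the distribution. The learner must then search for $K_t$ using the labels. The eigenvalues limit the number of such points, and the covering numbers measure the cost of the search. Lower bounds that fix $\rho_X$, as in [3], cannot detect this effect.

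## 2. Key analysis

We begin with a classical expansion of the Fredholm determinant. It will control both the hypothesis error and the sample error.

**Lemma 1.** *Let $v_1,v_2,\dots$ be independent copies of a bounded random vector $v$ in a separable Hilbert space. Let $\Sigma=\mathbb E\,v\otimes v$, and let $G_k$ be the Gram matrix of $v_1,\dots,v_k$, with $\det G_0=1$. For $z\ge0$,*
$$\det(I+z\Sigma)=\sum_{k\ge0}\frac{z^k}{k!}\,\mathbb E\det G_k,\tag{2.1}$$
$$\mathbb E\det\Big(I+\frac zkG_k\Big)\le\det(I+z\Sigma),\qquad k\ge1.\tag{2.2}$$

*Proof.* Apply the Cauchy–Binet formula in an eigenbasis of $\Sigma$. It shows that $\mathbb E\det G_k$ is $k!$ times the $k$-th elementary symmetric function of the eigenvalues, which gives (2.1). Expanding in principal minors, the left side of (2.2) equals $\sum_l\binom kl(z/k)^l\,\mathbb E\det G_l$. Now use $\binom kl k^{-l}\le1/l!$. $\square$

Let $d_\lambda=\sum_j\mu_j/(\mu_j+\lambda)$ be the effective dimension. If (1.3) holds with $\gamma<1$, then
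$$d_\lambda\le\log\det(I+T/\lambda)\le A_\gamma\lambda^{-\gamma},\qquad A_\gamma=\int_0^\infty\log(1+v^{-1/\gamma})\,dv<\infty .\tag{2.3}$$

### 2.1. Error decomposition

Let $\mathbf u=(u_1,\dots,u_\ell)$ be drawn from $\rho_X^\ell$, independently of $\mathbf z$. To these sampled centers we add $J$ *movable* centers. For $w=(\alpha,t_1,\dots,t_J)\in\mathbb R^{\ell+J}\times X^J$, put
$$f_w=\sum_{i=1}^\ell\alpha_iK_{u_i}+\sum_{j=1}^J\alpha_{\ell+j}K_{t_j},\qquad\Omega(w)=\ell\sum_{i=1}^{\ell+J}\alpha_i^2 .$$
Let $\pi$ denote truncation to $[-1,1]$. Our estimator is
$$\hat f=\pi(f_{\hat w}),\qquad\hat w\in\arg\min_w\{\mathcal E_{\mathbf z}(f_w)+\lambda\Omega(w)\}.\tag{2.4}$$
The objective is continuous and coercive in $\alpha$, and $X^J$ is compact, so a measurable minimizer exists.

Write $h_w=\pi(f_w)-f_\rho$. We define the approximation error, its counterpart in the hypothesis space, and the sample error by
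$$\mathcal D(\lambda)=\inf_{g}\{\|L_Kg-f_\rho\|_\rho^2+\lambda\|g\|_\rho^2\},$$
$$\mathcal D_{\mathbf u}(\lambda)=\inf_w\{\|f_w-f_\rho\|_\rho^2+\lambda\Omega(w)\},$$
$$\mathcal S=\sup_w\Big\{\|h_w\|_\rho^2-2\big[\mathcal E_{\mathbf z}(\pi(f_w))-\mathcal E_{\mathbf z}(f_\rho)\big]-2\lambda\Omega(w)\Big\}.$$
The hypothesis error is $\mathcal D_{\mathbf u}(\lambda)-\mathcal D(\lambda)$.

**Proposition 1.** $\mathbb E\|\hat f-f_\rho\|_\rho^2\le\mathbb E\mathcal S+2\,\mathbb E\mathcal D_{\mathbf u}(\lambda)$.

*Proof.* Truncation does not increase $\mathcal E_{\mathbf z}$, and $\hat w$ is a minimizer. Hence for every $w$,
$$\|\hat f-f_\rho\|_\rho^2\le\mathcal S+2\big[\mathcal E_{\mathbf z}(f_w)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\Omega(w)\big].$$
Given $\mathbf u$, the bracket has expectation $\|f_w-f_\rho\|_\rho^2+\lambda\Omega(w)$. Take the infimum over $w$, then average over $\mathbf u$. $\square$

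### 2.2. Measuring the capacity of the two groups of centers

Equip $\mathbb R^m$ with the metric $d_2(a,b)=(\frac1m\sum_i|a_i-b_i|^2)^{1/2}$. For $\mathbf x\in X^m$, let $\mathcal N_{2,\mathbf x}(\mathcal F,\epsilon)$ be the least number of closed $d_2$-balls of radius $\epsilon$ covering $\{(f(x_i))_i:f\in\mathcal F\}$. Its supremum over $m$ and $\mathbf x$ is $\mathcal N_2(\mathcal F,\epsilon)$.

From now on $\mathcal F=\{f_w:\Omega(w)\le1\}$. Then $\mathcal F\subset\mathcal F_0+\mathcal F_1$, where
$$\mathcal F_0=\Big\{\sum_{i=1}^\ell\alpha_iK_{u_i}:\ell|\alpha|^2\le1\Big\},\qquad\mathcal F_1=\Big\{\sum_{j=1}^J\alpha_jK_{t_j}:\ell|\alpha|^2\le1,\ t_j\in X\Big\}.$$
The eigenvalues control $\mathcal F_0$, and the covering numbers of $B_1$ control $\mathcal F_1$.

**Lemma 2.** *If (1.3) holds with $\gamma<1$, then $\mathbb E\log\mathcal N_{2,\mathbf x}(\mathcal F_0,\epsilon)\le C\epsilon^{-2\gamma}$ for all $\epsilon>0$. The expectation is over $\mathbf x$ and $\mathbf u$.*

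*Proof.* The set to be covered is isometric to the image of the Euclidean unit ball under the matrix $A=(K(x_i,u_j)/\sqrt{m\ell})_{i,j}$. This image is an ellipsoid, whose semi-axes we call $s_i$.

Dropping the axes with $s_i\le\epsilon/2$ moves each point by at most $\epsilon/2$. The remaining ellipsoid $E$ contains the ball of radius $\epsilon/2$ in its span. The open balls of radius $\epsilon/4$ around an $\epsilon/2$-separated subset of $E$ are therefore disjoint and lie in $\frac32E$. Comparing volumes,
$$\mathcal N_{2,\mathbf x}(\mathcal F_0,\epsilon)\le\prod_{s_i>\epsilon/2}\frac{6s_i}\epsilon\le\det(I+zAA^{\mathsf T})^{1/2},\qquad z=36/\epsilon^2 .$$

Let $G(\mathbf u)$ be the Gram matrix of the $K_{u_j}$ in $L^2_{\rho_X}$. Apply (2.2) first to the vectors $\ell^{-1/2}(K(x_i,u_j))_j$, given $\mathbf u$, and then to the vectors $K_{u_j}$. This yields
$$\mathbb E\det(I+zAA^{\mathsf T})\le\mathbb E\det\big(I+zG(\mathbf u)/\ell\big)\le\det(I+zT).$$
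Jensen's inequality and (2.3) finish the proof. $\square$

**Lemma 3.** *Under (1.4), $\log\mathcal N_2(\mathcal F_1,\epsilon)\le c_p(J/\ell)^{p/2}\epsilon^{-p}$. Under (1.6), also $\log\mathcal N_2(\mathcal F_1,\epsilon)\le CJ\log(2J/\epsilon)$ for $0<\epsilon\le1$.*

*Proof.* The first bound holds because $\mathcal F_1\subset B_{\sqrt{J/\ell}}=\sqrt{J/\ell}\,B_1$. For the second, round each $\alpha_j\in[-1,1]$ to accuracy $\epsilon/(2J)$ and each $t_j$ to accuracy $(\epsilon/(2J))^{1/s}$. This changes the function by at most $\epsilon$ in the uniform norm. $\square$

### 2.3. Statement of general analysis

**Theorem 3.** *Assume (1.3) with $0<\gamma<1$, and (1.4). Let $0<\lambda\le1$ and $J=\lceil2A_\gamma\lambda^{-\gamma}\rceil$. For all $m,\ell\ge1$, the estimator (2.4) satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le16\,\mathcal D(\lambda)+\frac Cm\Big\{\lambda^{-\gamma}+(\lambda^{1+\gamma}\ell)^{-p/2}\Big\}.\tag{2.5}$$
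*Under (1.6), the expression in braces may be replaced by $\lambda^{-\gamma}\log(2/\lambda)$.*

To show that each term in (2.5) is needed, we allow unlabeled data. For $N\ge m$, let $\mathcal R_K(m,N)$ be the minimax risk over $\mathcal P_K(r,\gamma)$ when $N-m$ further independent points from $\rho_X$ are observed. Thus $\mathcal R_K(m)=\mathcal R_K(m,m)$. Put
$$\eta_*=\frac{1+\gamma-2\gamma/p}{2r+\gamma}.$$

**Theorem 4.** *Let $0<r\le1/2$ and $m\ge2$.*

*(a) Let $0<p<2$ and $0<\gamma\le p/2$. For every kernel satisfying (1.4) and every $N\ge m$,*
$$\mathcal R_K(m,N)\le C\Big\{m^{-\frac{2r}{2r+\gamma}}+(m^2N^p)^{-\frac{2r}{4r+p+p\gamma}}\Big\}.\tag{2.6}$$
*The second term exceeds the first exactly when $N<m^{\eta_*}$.*

*(b) Let $p=2n/(n+2s)$, $0<\gamma<p/2$, and $N=\lceil m^\eta\rceil$ with $\eta\ge1$ fixed. For every kernel satisfying (1.6),*
$$\mathcal R_K(m,N)\le C\begin{cases}m^{-2r/(2r+\gamma)},&\eta\ge\eta_*,\\ (m/\log m)^{-2r/(2r+\gamma)},&\eta<\eta_*.\end{cases}\tag{2.7}$$

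*Both bounds are attained by (2.4). Both can be reversed, up to a constant and for all large $m$, for a single symmetric kernel. In (a) this kernel depends only on $p$, and in (b) only on $n$ and $s$.*

So in (a), order $\max\{m,m^{\eta_*}\}$ inputs are necessary and sufficient for the rate (1.5). Note that $\eta_*$ is strictly smaller than the exponent $1/(2r+\gamma)$ of the feature count quoted from [17], and that no embedding condition is used.

## 3. Estimates for the approximation error and the hypothesis error

Minimizing the quadratic functional that defines $\mathcal D(\lambda)$ gives
$$\mathcal D(\lambda)=\lambda\langle f_\rho,(T+\lambda I)^{-1}f_\rho\rangle_\rho .\tag{3.1}$$
For $0<r\le1/2$ and $\mu\ge0$ we have $\mu^{2r}\lambda^{1-2r}\le\mu+\lambda$. Hence (1.2) implies the standard bound
$$\mathcal D(\lambda)\le\lambda^{2r}.\tag{3.2}$$

The hypothesis error bound in [12, Proposition 5] contains the factor $1/(\lambda m)$, while we need values of $\lambda$ far below $1/m$. Movable centers remove this factor.

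**Proposition 2.** *For every kernel, every $\rho$, every $\ell\ge1$ and every $\lambda>0$, the condition $J\ge2d_\lambda$ implies*
$$\mathbb E\mathcal D_{\mathbf u}(\lambda)\le8\,\mathcal D(\lambda).$$

The proof adds a determinantal sample to an independent one. This idea is due to Dereziński, Liang and Mahoney [5], who used it for finite experimental designs, and (3.4) below is a Poisson, infinite-dimensional form of their expectation formula. He, Lao, Lu and Zhang [8] study approximation by partly trainable features through leverage sampling [1]. That route costs a logarithm and reweights the penalty, neither of which we can afford here.

*Proof.* We may assume $f_\rho\ne0$. Let $\tau=\ell/2$. For a finite tuple $\mathbf t$ of points of $X$, let $G(\mathbf t)$ be the Gram matrix of the $K_{t_i}$ in $L^2_{\rho_X}$, and put
$$\Delta(\mathbf t)=\min_\alpha\Big\{\Big\|f_\rho-\sum_i\alpha_iK_{t_i}\Big\|_\rho^2+\lambda\tau|\alpha|^2\Big\}.$$

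*Step 1: a random tuple.* Extend $\mathbf u$ to an infinite independent sequence. Let $\nu$ be a Poisson variable with mean $\tau$. Let $\mathbf v$ be a random finite tuple whose law on $X^k$ is
$$\frac{\det G(\mathbf t)}{Z\lambda^kk!}\,d\rho_X^k(\mathbf t),\qquad Z=\det(I+T/\lambda),\quad k\ge0.$$
Take the sequence, $\nu$ and $\mathbf v$ mutually independent. By (2.1), the law of $\mathbf v$ has total mass one. The mean length of $\mathbf v$ is the value of $z\frac d{dz}\log\det(I+zT)$ at $z=1/\lambda$, which is $d_\lambda$.

Let $\mathbf t^*$ be the concatenation of $(u_1,\dots,u_\nu)$ and $\mathbf v$. For a permutation invariant function $F\ge0$,
$$\begin{aligned}\mathbb EF(\mathbf t^*)&=\frac{e^{-\tau}}Z\sum_{k\ge0}\frac1{k!}\int F(\mathbf t)\sum_{A\subset\{1,\dots,k\}}\tau^{k-|A|}\lambda^{-|A|}\det G(\mathbf t_A)\,d\rho_X^k\\&=\frac{e^{-\tau}}Z\sum_{k\ge0}\frac1{k!}\int F(\mathbf t)\det\big(\tau I+G(\mathbf t)/\lambda\big)\,d\rho_X^k .\end{aligned}\tag{3.3}$$

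*Step 2: an identity.* Put $e=f_\rho/\|f_\rho\|_\rho$, $P=I-e\otimes e$ and $b=(\langle e,K_{t_i}\rangle_\rho)_i$. Then
$$\Delta(\mathbf t)=\|f_\rho\|_\rho^2\big(1-b^{\mathsf T}(G+\lambda\tau I)^{-1}b\big).$$
The vectors $PK_{t_i}$ have Gram matrix $G'=G-bb^{\mathsf T}$. The formula for the determinant of a rank-one perturbation gives
$$\Delta(\mathbf t)\det(\tau I+G/\lambda)=\|f_\rho\|_\rho^2\det(\tau I+G'/\lambda).$$
Insert this in (3.3). To evaluate the resulting sum, use (3.3) with $F=1$ for the vectors $PK_t$ in place of $K_t$. We obtain
$$\mathbb E\Delta(\mathbf t^*)=\|f_\rho\|_\rho^2\,\det(I+PTP/\lambda)/Z .$$
The rank-one formula also gives
$$\det(I+PTP/\lambda)=\det(I+T^{1/2}PT^{1/2}/\lambda)=Z\big(1-\langle e,T(T+\lambda I)^{-1}e\rangle_\rho\big).$$
By (3.1) we conclude that
$$\mathbb E\Delta(\mathbf t^*)=\mathcal D(\lambda).\tag{3.4}$$

*Step 3: conclusion.* Consider the event that $\nu\le\ell$ and that $\mathbf v$ has length at most $J$. It is independent of $\mathbf u$, and by Markov's inequality it has probability at least $1/4$. On this event we may use $\mathbf v$ as movable centers and set all unused coefficients to zero. Since $\ell=2\tau$, this gives $\mathcal D_{\mathbf u}(\lambda)\le2\Delta(\mathbf t^*)$. Therefore $\frac14\mathbb E\mathcal D_{\mathbf u}(\lambda)\le2\mathcal D(\lambda)$. $\square$

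## 4. Estimates for the sample error

We combine symmetrization with a negative quadratic term, as in [9], and averaged empirical entropy, as in [14]. We use Dudley's bound in the following form; see [16, Corollary 2.2.5].

**Lemma 4.** *Let $A\subset\mathbb R^m$ contain $0$ and lie in the $d_2$-ball of radius $R$ about $0$. Let $(Y_a)_{a\in A}$ be a continuous process with $Y_0=0$ and*
$$\mathbb Ee^{v(Y_a-Y_b)}\le e^{v^2\varsigma^2d_2(a,b)^2/2}\qquad\text{for all }v\in\mathbb R,\ a,b\in A.$$
*Then, with an absolute constant $C$,*
$$\Big(\mathbb E\sup_{a\in A}|Y_a|^4\Big)^{1/4}\le C\varsigma\int_0^R\sqrt{1+\log\mathcal N(A,\epsilon,d_2)}\,d\epsilon .$$

**Proposition 3.** *We have $\mathbb E\mathcal S\le C\,\mathbb E\mathcal I^2/m$, where*
$$\mathcal I=\int_0^1\sqrt{1+\log\mathcal N_{2,\mathbf x}(\mathcal F,\epsilon\sqrt\lambda)}\,d\epsilon .$$

*Proof.* Condition on $\mathbf u$, and write $\|h\|_{\mathbf x}^2=\frac1m\sum_ih(x_i)^2$. Expanding the squares gives $\mathcal S\le\mathcal S_1+\mathcal S_2$, where
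$$\mathcal S_1=\sup_w\Big\{\|h_w\|_\rho^2-\tfrac32\|h_w\|_{\mathbf x}^2-\lambda\Omega(w)\Big\},$$
$$\mathcal S_2=\sup_w\Big\{\frac4m\sum_i(y_i-f_\rho(x_i))h_w(x_i)-\tfrac12\|h_w\|_{\mathbf x}^2-\lambda\Omega(w)\Big\}.$$
Let $\mathbf x'$ be an independent copy of $\mathbf x$. Then $\|h\|_\rho^2=\mathbb E\|h\|_{\mathbf x'}^2$, and
$$\|h\|_{\mathbf x'}^2-\tfrac32\|h\|_{\mathbf x}^2=\tfrac54\big(\|h\|_{\mathbf x'}^2-\|h\|_{\mathbf x}^2\big)-\tfrac14\big(\|h\|_{\mathbf x'}^2+\|h\|_{\mathbf x}^2\big).$$
The last term is unchanged when $x_i$ and $x_i'$ are exchanged, so we may symmetrize with independent random signs $\sigma_i$. With $V(w)=\|h_w\|_{\mathbf x}^2+\lambda\Omega(w)$, we get
$$\mathbb E\mathcal S_1\le\frac12\,\mathbb E\sup_w\Big\{\frac5m\sum_i\sigma_ih_w(x_i)^2-V(w)\Big\}.$$
Directly from the definition,
$$\mathcal S_2\le\frac12\sup_w\Big\{\frac8m\sum_i(y_i-f_\rho(x_i))h_w(x_i)-V(w)\Big\}.$$

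Now condition on $\mathbf x$ as well, and let $Y_w$ be either of the two random sums. It is a function of $(h_w(x_i))_i\in[-2,2]^m$. By Hoeffding's lemma it satisfies the increment condition of Lemma 4 with $\varsigma=20/\sqrt m$.

If $V(w)\le R^2$, then $\|h_w\|_{\mathbf x}\le R$ and $f_w\in(R/\sqrt\lambda)\mathcal F$. Put $W_R=\sup_{V(w)\le R^2}|Y_w|$, with $\sup\emptyset=0$. Since $\pi$ is a contraction, Lemma 4 gives
$$(\mathbb EW_R^4)^{1/4}\le CRR_0,\qquad R_0=\mathcal I/\sqrt m .$$
Splitting according to the size of $V(w)$,
$$\sup_w\{Y_w-V(w)\}\le W_{R_0}+\sum_{k\ge1}\big(W_{2^kR_0}-4^{k-1}R_0^2\big)_+ .$$
Because $(a-b)_+\le a^4/b^3$ for $a\ge0$ and $b>0$, the $k$-th summand has expectation at most $C4^{-k}R_0^2$. Summing over $k$ and removing the conditioning proves the claim. $\square$

## 5. Estimates from below

### 5.1. Distributions with unobserved centers

For $D=2^k$, $k\ge1$, fix a $D\times D$ matrix $H$ with entries $\pm1$ and $H^{\mathsf T}H=DI$. For $1\le q\le D$, let $\mathcal B_{D,q}$ be the set of vectors in $\mathbb R^D$ with exactly $q$ nonzero entries, each equal to $\pm1/q$.

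**Definition 1.** A kernel *contains a $(D,q,a)$-block* if there are distinct points $\xi_1,\dots,\xi_D$ and $t_b$, $b\in\mathcal B_{D,q}$, such that for all $i,i',b,b'$,
$$K(\xi_i,t_b)=K(t_b,\xi_i)=a(Hb)_i,\qquad K(\xi_i,\xi_{i'})=K(t_b,t_{b'})=0 .$$

**Proposition 4.** *Let $0<r\le1/2$ and $N\ge m$. Suppose $K$ contains a $(D,q,a)$-block, where $D=LQ$ and $L=Jq$ with integers $J\ge1$ and $Q\ge2$. Let $\lambda>0$ satisfy*
$$8m\lambda^{2r}\le L\log(2Q),\qquad16D\le\exp(\lambda^{-2r}/2),\tag{5.1}$$
*and one of the following:*

*(i) $2J\le\lambda^{-\gamma}$, $J\le N$ and $8Nq\lambda\le a^2$;*

*(ii) $q=1$, $2D\le\lambda^{-\gamma}$ and $8D\lambda\le a^2$.*

*Then $\mathcal R_K(m,N)\ge\lambda^{2r}/20$.*

Case (ii) is the usual construction with a fixed marginal. In case (i) the marginal changes with the target, on a set too rare to reveal it.

*Proof. Step 1: the distributions.* Divide $\{1,\dots,D\}$ into $L$ cells of size $Q$, and divide the cells into $J$ groups of $q$ cells each. Let $\theta_1,\dots,\theta_L$ be independent, with $\theta_l$ uniform on the $2Q$ signed unit vectors $\pm e_i$, $i$ in cell $l$.

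- In case (i), put $J'=J$ and $b_j=q^{-1}\sum_{l\in\text{group }j}\theta_l$.
- In case (ii), put $J'=D$ and $b_j=e_j$.

In both cases $b_1,\dots,b_{J'}$ are orthogonal elements of $\mathcal B_{D,q}$ with $|b_j|^2=1/q$, and their span contains $\sum_l\theta_l$.

Set $\delta=q\lambda/a^2$ and $\omega=1-J'\delta$. The assumptions give $\omega\ge7/8$. Define
$$\rho_X^\theta=\frac\omega D\sum_{i=1}^D\boldsymbol\delta_{\xi_i}+\delta\sum_{j=1}^{J'}\boldsymbol\delta_{t_{b_j}},\qquad g_\theta(\xi_i)=\frac{\lambda^r}{\sqrt L}\Big(H\sum_l\theta_l\Big)_i ,$$
where $\boldsymbol\delta_x$ is the unit mass at $x$ and $g_\theta=0$ at all other points. Under $\rho^\theta$, let $y\in\{-1,1\}$ have conditional mean $\pi(g_\theta(x))$.

*Step 2: admissibility.* In $L^2(\rho_X^\theta)$, the functions $K_{t_{b_j}}$ are orthogonal, are supported on $\{\xi_1,\dots,\xi_D\}$, and have squared norm $\omega a^2/q$. Let $\phi_j$ be their normalizations, and let $\psi_j=\delta^{-1/2}\mathbf 1_{\{t_{b_j}\}}$. Together these form an orthonormal system, and
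$$L_K=\sqrt{\omega\lambda}\sum_{j=1}^{J'}(\phi_j\otimes\psi_j+\psi_j\otimes\phi_j).$$
Thus $T$ is $\omega\lambda$ times an orthogonal projection of rank $2J'\le\lambda^{-\gamma}$, and (1.3) holds.

The function $g_\theta$ lies in the span of the $\phi_j$, and
$$\|g_\theta\|^2_{\rho^\theta}=\omega\lambda^{2r}\le(\omega\lambda)^{2r}.$$
Call $\theta$ *good* if $|g_\theta|\le1$. For good $\theta$ the regression function is $g_\theta$, so (1.2) holds and $\rho^\theta\in\mathcal P_K(r,\gamma)$.

For each $i$, the numbers $(H\theta_l)_i$ are independent symmetric signs. By Hoeffding's inequality and (5.1),
$$\mathbb P(\theta\text{ is not good})\le2D\exp(-\lambda^{-2r}/2)\le1/8.\tag{5.2}$$

*Step 3: information.* The mutual information $I(\theta;\text{data})$ is at most the mean Kullback–Leibler divergence of the law of the data from any fixed reference law. We take the law under which the inputs are independent with distribution $\bar\rho_X=\mathbb E_\theta\rho_X^\theta$ and the labels are independent fair signs.

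In case (i), $b_j$ is uniform on $(2Q)^q$ values, and these sets of values are disjoint for different $j$. Hence
$$\mathrm{KL}(\rho_X^\theta\,\|\,\bar\rho_X)=J\delta\log\big((2Q)^q\big)=\delta L\log(2Q),$$
and $N\delta\le1/8$. In case (ii) this divergence is zero. A sign with mean $g$ has divergence at most $g^2$ from a fair sign. In both cases, therefore,
$$I(\theta;\text{data})\le\tfrac18L\log(2Q)+m\lambda^{2r}\le\tfrac14L\log(2Q).\tag{5.3}$$

*Step 4: decoding.* Given any estimator $\hat f$, write $(\hat f(\xi_i))_i=\lambda^rL^{-1/2}H\hat v$ with $\hat v\in\mathbb R^D$. Let $\hat\theta_l$ be a possible value of $\theta_l$ nearest to the restriction of $\hat v$ to cell $l$. Let $\varphi$ be the fraction of cells with $\hat\theta_l\ne\theta_l$. Distinct values of $\theta_l$ are at distance at least $\sqrt2$, so
$$\|\hat f-g_\theta\|_{\rho^\theta}^2\ge\frac{\omega\lambda^{2r}}L\Big|\hat v-\sum_l\theta_l\Big|^2\ge\frac7{16}\lambda^{2r}\varphi .$$

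Since the $\theta_l$ are independent, $\sum_lI(\theta_l;\text{data})\le I(\theta;\text{data})$. Fano's inequality in each cell, together with (5.3), gives
$$\mathbb E\varphi\ge1-\frac14-\frac{\log2}{\log(2Q)}\ge\frac14 .$$
By (5.2), $\mathbb E[\varphi\mathbf 1_{\{\theta\text{ good}\}}]\ge1/8$. Hence the risk of $\hat f$ is at least $\frac7{128}\lambda^{2r}\ge\lambda^{2r}/20$ for some good $\theta$. $\square$

### 5.2. Constructing the kernels

**Lemma 5.** *For $0<p<2$ there is a symmetric kernel on $[0,1]$ that satisfies (1.4) and contains a $(D,q,D^{1/2-1/p})$-block for every $D=2^k$ and every $1\le q\le D$.*

*Proof.* For each $D$, introduce points $\xi_1,\dots,\xi_D$ and $t_b$, $b\in\bigcup_q\mathcal B_{D,q}$. Realize all these points, for all $D$, as midpoints of pairwise disjoint subintervals of $[0,1]$. Let $\chi_x$ be the tent function of height one on the interval with midpoint $x$. With $a_D=D^{1/2-1/p}$, put
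$$K(x,t)=\sum_Da_D\sum_{i,b}(Hb)_i\big\{\chi_{\xi_i}(x)\chi_{t_b}(t)+\chi_{t_b}(x)\chi_{\xi_i}(t)\big\}.$$
The terms have disjoint supports, $|(Hb)_i|\le1$, and $a_D\to0$. So $K$ is continuous, symmetric and bounded by one, and it contains the required blocks.

For each $D$ consider the $2D$ functions
$$a_D\sum_iH_{ij}\chi_{\xi_i}\quad(j\le D),\qquad a_D\sum_b(Hb)_i\chi_{t_b}\quad(i\le D).$$
Each has uniform norm at most $a_D$. Let $\mathcal V$ consist of all these functions, their negatives, and $0$.

Every $b$ has $\ell^1$-norm one, so every $K_t$ lies in $\operatorname{conv}\mathcal V$. By the Cauchy–Schwarz inequality, $B_1\subset\operatorname{conv}\mathcal V$. Put $\beta=2p/(2-p)$. At most $8\epsilon^{-\beta}$ elements of $\mathcal V$ have uniform norm at least $\epsilon$. Hence $\mathcal V$ has uniform covering number at most $9\epsilon^{-\beta}$ for $\epsilon<1$.

We now use the convex hull theorem of Ball and Pajor [2], in the form of [16, Theorem 2.6.9]. If a class bounded by one has covering numbers at most $C_0\epsilon^{-\beta}$, $0<\epsilon<1$, in $L^2$ of a probability measure, then its convex hull has log-covering numbers at most $C(C_0,\beta)\epsilon^{-2\beta/(\beta+2)}$ in the same space. Since $2\beta/(\beta+2)=p$, and one ball suffices for $\epsilon\ge1$, (1.4) follows. $\square$

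**Lemma 6.** *For $0<s\le1$ there is a symmetric kernel on $[0,1]^n$ that satisfies (1.6) and contains a $(D,1,a_D)$-block for every $D=2^k$, with $a_D=c\,k^{-2s}D^{-s/n}$.*

*Proof.* Choose cubes of side $1/(2k^2)$, $k\ge1$, in $[0,1]^n$ with disjoint interiors. In the concentric half of the $k$-th cube choose a set $X_k$ of $3\cdot2^k$ grid points. We can arrange that each point of $X_k$ is at distance at least $\varrho_k=c_nk^{-2}2^{-k/n}$ from every other point of $X'=\bigcup_kX_k$, where $0<c_n\le1$.

Define $K$ on $X_k\times X_k$ as a $(2^k,1,\varrho_k^s/2)$-block, and as zero on the rest of $X'\times X'$. For distinct $P,P'\in X'\times X'$, both $|K(P)|$ and $|K(P')|$ are at most $|P-P'|^s/2$. So (1.6) holds on $X'\times X'$.

Extend $K$ by McShane's formula $\inf_{P'\in X'\times X'}\{K(P')+|P-P'|^s\}$, truncate to $[-1,1]$, and symmetrize. These operations preserve (1.6) and the values on $X'\times X'$. $\square$

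## 6. Estimates for the total error

### 6.1. Deriving the bound for the algorithm

**Proof of Theorem 3.** By (2.3), $J\ge2d_\lambda$. Propositions 1, 2 and 3 give
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le16\,\mathcal D(\lambda)+C\,\mathbb E\mathcal I^2/m .$$
Sums of $\epsilon/2$-nets for $\mathcal F_0$ and $\mathcal F_1$ form an $\epsilon$-net for $\mathcal F$. By Minkowski's integral inequality and Lemmas 2 and 3,
$$(\mathbb E\mathcal I^2)^{1/2}\le C\int_0^1\Big\{1+\lambda^{-\gamma}\epsilon^{-2\gamma}+\Big(\frac J{\lambda\ell}\Big)^{p/2}\epsilon^{-p}\Big\}^{1/2}d\epsilon .$$
The integral converges because $\gamma<1$ and $p<2$. Since $J\le C\lambda^{-\gamma}$, we obtain (2.5).

Under (1.6), the last term in braces may be replaced by $J\log(4J/(\epsilon\sqrt\lambda))$. This gives $\mathbb E\mathcal I^2\le C\lambda^{-\gamma}\log(2/\lambda)$. $\square$

### 6.2. Deriving the learning rates

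**Proof of Theorem 4.** Put
$$\lambda_1=m^{-1/(2r+\gamma)},\qquad\lambda_2=(m^2N^p)^{-1/(4r+p+p\gamma)} .$$
These numbers satisfy
$$m\lambda_1^{2r}=\lambda_1^{-\gamma},\qquad m\lambda_2^{2r}=(\lambda_2^{1+\gamma}N)^{-p/2},\tag{6.1}$$
and $\lambda_2>\lambda_1$ exactly when $N<m^{\eta_*}$. The right side of (2.6) is $C(\lambda_1^{2r}+\lambda_2^{2r})$.

*Upper bounds.* Run (2.4) on $\lfloor m/2\rfloor$ labeled points, with the other $\ell=N-\lfloor m/2\rfloor\ge N/2$ inputs as sampled centers. For $\lambda=\max\{\lambda_1,\lambda_2\}$, Theorem 3, (3.2) and (6.1) bound the risk by $C\lambda^{2r}$. This proves (2.6) and the first line of (2.7). The second line follows from the last sentence of Theorem 3 with $\lambda=(\log m/m)^{1/(2r+\gamma)}$.

For the lower bounds, write $[v]_2$ for the largest power of two not exceeding $v\ge1$, so that $v/2<[v]_2\le v$. In each choice below, $D$ is at most a power of $m$ and $\lambda$ is at most a negative power of $m$. The second condition in (5.1) therefore holds for large $m$.

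*Lower bound in (a), first term.* Use the kernel of Lemma 5, for which $a^2=D^{1-2/p}$. Take
$$\lambda=(256m)^{-1/(2r+\gamma)},\qquad D=[\lambda^{-\gamma}/8]_2,\qquad q=1,\qquad Q=2 .$$
Then $8m\lambda^{2r}=\lambda^{-\gamma}/32\le D/2=L$, so (5.1) holds. Also $8D^{2/p}\lambda\le8D^{1/\gamma}\lambda\le1$, so condition (ii) of Proposition 4 holds. Hence $\mathcal R_K(m,N)\ge c\lambda_1^{2r}$.

*Lower bound in (a), second term.* We may assume $\lambda_2\ge\lambda_1$. Then $M=m\lambda_2^{2r}$ satisfies $\lambda_2^{-\gamma}\le M\le m$. Take
$$\lambda=32^{-1/(2r)}\lambda_2,\qquad J=[\lambda_2^{-\gamma}/2]_2,\qquad D=[M]_2,\qquad Q=2,\qquad q=\frac D{2J}.$$
Here $q$ is a positive integer, $2J\le\lambda^{-\gamma}$ and $J\le N$. Next, $8m\lambda^{2r}=M/4\le D/2=L$, so (5.1) holds. Finally, $\lambda\le\lambda_2/32$, and (6.1) gives
$$\frac{8Nq\lambda}{a^2}=\frac{4N\lambda D^{2/p}}J\le\frac{N\lambda_2M^{2/p}}{8J}=\frac{\lambda_2^{-\gamma}}{8J}\le1 .$$
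So condition (i) holds, and $\mathcal R_K(m,N)\ge\lambda_2^{2r}/640$.

*Lower bounds in (b).* Use the kernel of Lemma 6, for which $a_D^2=cD^{1-2/p}(\log_2D)^{-4s}$. Since $2\gamma/p<1$, the parameters used for the first term of (a) still satisfy (ii) for large $m$. This gives $\mathcal R_K(m,N)\ge cm^{-2r/(2r+\gamma)}$.

Now let $\eta<\eta_*$. Choose $\zeta>0$ with $(2/p-1)\zeta<\eta_*-\eta$, and take
$$\lambda=\Big(\frac{\zeta\log m}{32m}\Big)^{1/(2r+\gamma)},\qquad q=1,\qquad L=J=[\lambda^{-\gamma}/2]_2,\qquad Q=[m^\zeta]_2 .$$
Then $8m\lambda^{2r}=\frac14\lambda^{-\gamma}\zeta\log m\le L\log(2Q)$, and $J\le N$ for large $m$. With $D=JQ$,
$$\frac{8N\lambda}{a_D^2}=m^{\eta-\eta_*+(2/p-1)\zeta+o(1)}\longrightarrow0 .$$
Thus (i) holds for large $m$, and $\mathcal R_K(m,N)\ge c(\log m/m)^{2r/(2r+\gamma)}$. $\square$

**Proof of Theorems 1 and 2.** Take $N=m$ in Theorem 4, and note that $\eta_*>1$ is equivalent to $2r+2\gamma/p<1$. $\square$

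### 6.3. Remarks

**Remark 1 (sampled centers alone do not suffice).** Take a $(2,1,a)$-block in either kernel. Put mass $1/(2m)$ at $t_{e_1}$ and divide the rest equally between $\xi_1$ and $\xi_2$. With $\lambda=a^2/(2m)$, let $f_\rho(\xi_i)=\lambda^rH_{i1}$ and $f_\rho(t_{e_1})=0$. As in Step 2 of Proposition 4, $\rho\in\mathcal P_K(r,\gamma)$ for large $m$.

With probability at least $1/2$ the point $t_{e_1}$ is not observed, and then every combination of the $K_{x_i}$ vanishes at $\xi_1$ and $\xi_2$. So any estimator of that form, truncated or not, has risk at least $cm^{-2r}$. When $2r+\gamma<1$, this is polynomially worse than Theorems 1 and 2.

**Remark 2 (the loss comes from indefiniteness).** If $K$ is a Mercer kernel and $\gamma<1/2$, truncated kernel ridge regression attains (1.5), whatever the value of $p$. Here $T=L_K^2$, and for $1/4\le r\le1/2$ the claim is classical [3,6].

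For $r<1/4$, repeat Propositions 1 and 3 and Lemma 2 with $\Omega=\|f\|_K^2$, and with $\mathcal F$ the unit ball of the reproducing kernel Hilbert space. The expected entropy is at most $C\epsilon^{-4\gamma}$, so the risk is at most $C(\lambda^{4r}+\lambda^{-2\gamma}/m)$. Optimizing in $\lambda$ gives (1.5).

**Remark 3 (a convex variant).** Problem (2.4) is not convex in the movable centers, and we make no claim about its running time. One may instead allow any number of movable centers and penalize their coefficients by $\lambda(\ell/J)(\sum_j|\alpha_{\ell+j}|)^2$. This is a convex problem over measures, similar in form to the ridge-plus-lasso estimator of [4].

On $J$ centers the new penalty is no larger than the old one, so Proposition 2 remains valid. The movable part of the unit ball lies in the uniform closure of $B_{\sqrt{J/\ell}}$. Hence (2.5) and (2.6) hold for this variant too.

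The main notation is collected in Table 1.

**Table 1**

| Notation | Meaning | Section |
|---|---|---|
| $T$, $\mu_j$ | The operator $L_KL_K^*$ and its eigenvalues | 1 |
| $r$, $\gamma$, $p$ | Regularity, eigenvalue and covering exponents | 1 |
| $B_R$ | Coefficient ball with arbitrary centers | 1 |
| $d_\lambda$ | Effective dimension | 2 |
| $\ell$, $J$ | Numbers of sampled and movable centers | 2.1 |
| $\mathcal D(\lambda)$, $\mathcal D_{\mathbf u}(\lambda)$ | Approximation errors | 2.1 |
| $\mathcal S$ | Sample error | 2.1 |
| $\mathcal R_K(m,N)$ | Minimax risk with $m$ labels and $N$ inputs | 2.3 |
| $\eta_*$ | Critical exponent for the number of inputs | 2.3 |
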